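\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{xcolor}
\usepackage{mdframed}
\usepackage[colorlinks,linkcolor=red!50!black,citecolor=green!40!black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{mdresult}{Main Result}
\newenvironment{result}{\begin{mdframed}[backgroundcolor=gray!15,hidealllines=true]\begin{mdresult}}{\end{mdresult}\end{mdframed}}
\newenvironment{tbox}{\begin{mdframed}[linewidth=1pt]}{\end{mdframed}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\bp}{\boldsymbol{p}}
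\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\fpa}{\textnormal{\texttt{FixedPriceAuction}}}
\newcommand{\mech}{\textnormal{\texttt{QuantileMechanism}}}
\newcommand{\poly}{\mathrm{poly}}

\title{Truthful Mechanisms Nearly Match Algorithms for Every\\ Valuation Class Closed under Bundling and Maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truthful mechanisms for combinatorial auctions with $m$ items come within a $\poly(\log\log m)$ factor of the best algorithms when bidders are submodular, XOS, or subadditive. We prove that this holds for \emph{every} class of monotone valuations that is closed under bundling of items and under pointwise maxima. If any protocol with polynomial communication has approximation ratio $\alpha(m)$ on such a class, then a universally truthful mechanism with polynomially many value and demand queries has ratio $\alpha(m)\cdot(\log\log m)^{O(1)}$ in expectation, where the exponent depends on the class.

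\smallskip

The proof rests on a dichotomy: the best ratio with polynomial communication on such a class is either $O(1)$ or $\Theta(\sqrt m)$. When a constant ratio $\alpha$ is achievable, one mechanism, which asks one query per bidder and does not depend on the class, has ratio $(\log\log m)^{1+\log_2\alpha+o(1)}$. For every $\alpha\ge2$, this exponent is optimal among mechanisms that ask $O(1)$ queries per bidder and then run a fixed-price auction on the unqueried bidders. Special cases of our mechanism give ratios $O((\log\log m)^2)$ for subadditive bidders and $O(k^2\log\log m)$ for MPH-$k$ bidders.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents
\clearpage

\section{Introduction}\label{sec:intro}

A combinatorial auction divides a set of $m$ items among $n$ bidders. Bidder $i$ privately knows a valuation $v_i$ on bundles, and the seller wants an allocation $A$ with high \emph{welfare} $\val(A):=\sum_i v_i(A_i)$. Valuations are too large to be written down, so the seller must work with $\poly(m,n)$ communication. Bidders are also strategic, so the seller would like a \emph{universally truthful} mechanism: one in which honest answers are optimal for every outcome of the seller's coins. How much welfare is lost by imposing the second requirement on top of the first?

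This question has been studied one valuation class at a time. Submodular and XOS bidders admit constant-factor algorithms. For truthful mechanisms, a sequence of works~\cite{DNS06,Dob07,KV12,Dob16} reached ratio $O(\sqrt{\log m})$, and then Assadi and Singla~\cite{AS19} obtained $O((\log\log m)^3)$ by learning a price for each item over several fixed-price auctions. This ratio was lowered to $O((\log\log m)^2)$ by Assadi, Kesselheim, and Singla~\cite{AKS21}, and to $O(\log\log m)$ by Rubinstein and Singla~\cite{RS26}. Subadditive bidders admit a $2$-approximation algorithm~\cite{Feige09} and an $O((\log\log m)^3)$-approximate truthful mechanism~\cite{AKS21}. For hypergraph valuations of rank $k$, a basic model of complements, Abraham, Babaioff, Dughmi, and Roughgarden~\cite{ABDR12} gave a $k$-approximation algorithm and an $O(\log^k m)$-approximate mechanism that is truthful in expectation.

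Each doubly logarithmic bound above starts from a theorem asserting that good item prices exist for the class at hand. This leaves open whether the bounds are special to complement-free bidders.
\begin{quote}
\emph{Does the existence of a good algorithm for a class of valuations already imply the existence of a truthful mechanism that is almost as good?}
\end{quote}

\paragraph{Our Result.} We answer positively under two closure conditions. Call a class \emph{closed} if it is preserved by \emph{bundling} (gluing items together, renaming or deleting them, and adding worthless ones) and by \emph{maxima} (the XOR operation of bidding languages). XOS, subadditive, and general monotone valuations form closed classes, as does every level of the MPH hierarchy~\cite{FFIILS15}. All logarithms are base two.

\begin{result}
Let $\VV$ be a closed class of monotone valuations on which some protocol with polynomial communication, truthful or not, has approximation ratio $\alpha(m)$. Then there is a universally truthful mechanism with polynomially many value and demand queries whose ratio on $\VV$ is $\alpha(m)\cdot(\log\log m)^{O(1)}$ in expectation, with exponent depending on $\VV$.

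If $\alpha$ is a constant, then ratio $(\log\log m)^{1+\log\alpha+o(1)}$ is achieved with one query per bidder.
\end{result}

The mechanism for constant $\alpha$ is the same for all classes and never runs the protocol. Only the $o(1)$ term depends on the class. We prove three further results along the way.

\begin{itemize}
\item \emph{A dichotomy (Theorem~\ref{thm:dichotomy}).} A closed class has a constant-factor protocol with polynomial communication exactly when its valuations satisfy a weak form of subadditivity that we call \emph{resilience}. On every other closed class such protocols have ratio $\Omega(\sqrt m)$, which is matched by the truthful mechanism of Dobzinski, Nisan, and Schapira~\cite{DNS06}.

\item \emph{Classes not closed under maxima (Theorem~\ref{thm:lp}).} If a class is only closed under bundling, a universally truthful mechanism still comes within a $\poly(\log\log m)$ factor of the integrality gap of the configuration LP.

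\item \emph{Tightness of the exponent (Theorem~\ref{thm:lower}).} Consider mechanisms that ask $O(1)$ queries per bidder and then run one fixed-price auction on the unqueried bidders, as the price-learning mechanisms of~\cite{AS19,AKS21} and ours do. For every $\alpha\ge2$, there is a closed class with an $(\alpha+o(1))$-approximation protocol on which all such mechanisms have ratio $\Omega((\log\log m)^{1+\log\alpha})$. This bound applies only to mechanisms of that form.
\end{itemize}

Our mechanism also improves the bounds for specific classes (Theorem~\ref{thm:mech}). For subadditive bidders its ratio is $O((\log\log m)^2)$, compared with $O((\log\log m)^3)$ in~\cite{AKS21}. For MPH-$k$ bidders its ratio is $O(k^2\log\log m)$. The case $k=1$ recovers the XOS bound of~\cite{RS26}. For constant $k\ge2$ this improves exponentially on the mechanism of~\cite{ABDR12}, for a larger class and with a stronger notion of truthfulness.

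\paragraph{Our Techniques.} For an arbitrary class we have no theorem about good prices to start from. We therefore let the mechanism's own run define the target prices: the target for an item is twice the highest price at which it ever sells. A multiplicative-weights rule ensures that, over $O(\log\log m)$ fixed-price auctions, each item is sold or priced above its target in only a small fraction of the auctions.

It remains to show that a bidder keeps much of her value when these items are withheld. A reduction from set disjointness, following Nisan~\cite{Nisan02}, shows that a good protocol forces this when the withheld sets are \emph{disjoint}. The sets produced by the mechanism overlap. Our Amplification Lemma (Lemma~\ref{lem:amp}) passes from disjoint sets to overlapping ones by a random monotone formula, as in Valiant's construction for the majority function~\cite{Valiant84}.

\paragraph{Further related work.} Lavi and Swamy~\cite{LS05} turn LP-based algorithms into mechanisms that are truthful in expectation. Their reduction needs the integrality gap to be verified for arbitrary nonnegative objectives, so it does not benefit from a small gap on a restricted class such as subadditive valuations. Dughmi and Roughgarden~\cite{DR10} give a reduction, also truthful in expectation, for packing problems with an FPTAS. With value queries alone, or with polynomial time on succinct inputs, truthfulness can cost a polynomial factor~\cite{Dob11,DV12,DSS15}. Our results concern communication and do not bound the time needed to answer a demand query. In that model, truthful mechanisms are strictly weaker than algorithms already for two XOS bidders~\cite{AKSW20}. Item prices for bidders drawn from known distributions are studied in~\cite{FGL15,DKL20}.

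\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} The bidders form a set $N$ and the items a set $M$. A \emph{valuation} is a monotone function $v:2^M\to\mathbb{R}_{\ge0}$ with $v(\emptyset)=0$. For a vector $\bp$ indexed by items, $\bp(S):=\sum_{j\in S}p_j$. We write $\OPT$ for the optimal welfare. A procedure has \emph{ratio} $\alpha(m)$ on a class if its expected welfare is at least $\OPT/\alpha(m)$ on every instance with $m$ items and any number of bidders from the class.

A deterministic mechanism is \emph{truthful} if no bidder can increase her value minus her payment by acting according to a false valuation, whatever the valuations of the others. A \emph{universally truthful} mechanism is a distribution over such mechanisms.

\subsection{Closed Classes and Resilient Valuations}

A \emph{class} is a collection of valuations, each defined on some finite set of items.

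\begin{definition}[Closed class]
Let $v$ be a valuation on $M$, and let $(M_e)_{e\in M'}$ be disjoint, possibly empty, subsets of $M$. The valuation $S\mapsto v(\bigcup_{e\in S}M_e)$ on the finite set $M'$ is a \textbf{bundling} of $v$. A class is \textbf{closed} if it contains all bundlings of its members, and the pointwise maximum of any two members on the same items.
\end{definition}

\begin{definition}[Resilience]
Let $k\ge2$ be an integer and $c\ge1$. A valuation $v$ is \textbf{$(k,c)$-resilient} if for every bundle $S$ and all pairwise disjoint sets $P_1,\ldots,P_k$,
\[
\max_{s\in[k]}\, v(S\setminus P_s)\ \ge\ v(S)/c .
\]
A class is \textbf{resilient} if there is one pair $(k,c)$ for which all its members are $(k,c)$-resilient.
\end{definition}

A valuation is \emph{subadditive} if $v(X\cup Y)\le v(X)+v(Y)$ for all $X,Y$. Subadditive valuations are $(2,2)$-resilient, since $S\setminus P_1$ and $S\setminus P_2$ together cover $S$.

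Resilience also allows complements. Let $v=g(u_1,\ldots,u_d)$, where the $u_e$ are subadditive and $g$ is nondecreasing with $g(0)=0$ and $g(2y)\le c\cdot g(y)$. Each $u_e$ loses more than half of its value on at most one of the sets $S\setminus P_s$, so $v$ is $(d+1,c)$-resilient. This covers Leontief and Cobb--Douglas combinations of subadditive functions, and arbitrary maxima of these.

A \emph{hypergraph valuation of rank $k$} has the form $v(S)=\sum_{E\subseteq S}a_E$, where $a_E\ge0$, and $a_E=0$ unless $1\le|E|\le k$. An \emph{MPH-$k$} valuation is a maximum of such valuations. MPH-$1$ is the class XOS.

\paragraph{Queries and protocols.} A \emph{value query} returns $v(S)$ for a given $S$. A \emph{demand query} returns a maximizer of $v(S)-\bp(S)$ for given prices $\bp\in[0,\infty]^M$, with ties broken by a fixed rule of the bidder.

In a \emph{protocol}, bidders take turns writing words on a blackboard. A word is either a bit or the writer's exact value for a bundle. Who writes next, the kind of word, the bundle, and the final allocation are determined by the blackboard and public coins. The \emph{cost} is the worst-case number of words, and the protocol is \emph{efficient} if its cost is $\poly(m,n)$. Efficient protocols include all algorithms with polynomially many value and demand queries, and all protocols with polynomially many bits. We use two known results.

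\begin{fact}[\cite{DNS06}]\label{fact:dns}
There is a universally truthful mechanism with polynomially many value and demand queries that has ratio $O(\sqrt m)$ on all valuations.
\end{fact}

\begin{fact}[\cite{BJKS04}]\label{fact:disj}
Suppose $n$ players hold subsets of a universe of size $Z$, promised either to be pairwise disjoint or to have an element common to all. Any randomized blackboard protocol that distinguishes the two cases with error at most $1/5$ uses $\Omega(Z/n^2)$ bits.
\end{fact}

\subsection{A Fixed-Price Auction}

For an ordered set $N'$ of bidders, $\fpa(N',\bp)$ visits the bidders in order. Each takes her demanded bundle among the items still unsold and pays its price. This needs one demand query per bidder. The \emph{utility} of a bidder is her value minus her payment, and it is nonnegative. The welfare of the auction is the total utility plus the revenue.

\section{The High-Level Overview}\label{sec:overview}

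Fix a closed class with an efficient protocol of constant ratio $\alpha$. As in~\cite{AS19}, we split the bidders into $T\approx\log\log m$ random groups and run one fixed-price auction per group, updating the prices in between. One auction, chosen at random, determines the allocation. The argument has three parts.

\paragraph{Part $(i)$ -- what the protocol says about valuations.} Suppose some bundle splits into $k$ parts such that losing any one part reduces its value by more than a factor $c>\alpha$. After bundling, this valuation resembles a single-minded bid on $k$ items. Maxima of such bids encode set disjointness, which contradicts the efficiency of the protocol once $k$ is large. Hence the class is $(k,c)$-resilient for every $c>\alpha$ and a suitable constant $k$.

\paragraph{Part $(ii)$ -- what the price updates guarantee.} Let $q_j$ be roughly twice the highest price at which item $j$ sells in any auction. Let $B_t$ consist of the items that, in auction $t$, are sold or priced above $q_j$. Our update rule puts each item in at most $\delta T$ of the sets $B_t$, however the bidders behave. A bidder whose optimal bundle is $O_i$ could have joined auction $t$ and bought $O_i\setminus B_t$ for at most $\bq(O_i)$. The sum of these costs is covered, up to a factor two, by the revenue of the $T$ auctions. So we only need a lower bound on the average of $v_i(O_i\setminus B_t)$.

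\paragraph{Part $(iii)$ -- from disjoint sets to overlapping sets.} Suppose that deleting any one of the sets $D^1,\ldots,D^k$ leaves value at most $\theta$. By resilience, deleting only the items that lie in \emph{two or more} of them leaves value at most $c\theta$. If the $D^s$ are independent random sets, this step roughly squares the probability that an item is deleted. We start from randomly chosen sets $B_t$ and repeat until nothing is deleted. The items have at most $2^T$ different membership patterns, so $\log T$ steps suffice. The loss is $c^{\log T}=T^{\log c}$, and choosing one auction out of $T$ loses another factor $T$.

\paragraph{Comparison to earlier price learning.} The iterative scheme is due to~\cite{AS19}, building on~\cite{Dob16}. From~\cite{AKS21} we take the estimate of the price range and the idea of comparing a bidder's utility with a run in which she is absent. Running a no-regret learner for each item is due to~\cite{RS26}. Their learners observe the outcome at every price level, and their analysis uses the additive clauses of XOS valuations. Our learner sees one bit per auction, and its guarantee holds for every item in every run, which is what Part~$(iii)$ needs.

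\section{The Main Mechanism}\label{sec:mech}

We first work under the following assumption. Section~\ref{sec:remove} derives it from the existence of a good protocol.

\begin{assumption}\label{as:res}
Every bidder's valuation is $(k,c)$-resilient.
\end{assumption}

\paragraph{Parameters.} The mechanism takes one parameter $\delta\in(0,1/2]$ and sets:
\begin{itemize}[itemsep=0pt]
\item $L:=\lfloor\log m\rfloor+2$ -- the number of price levels;
\item $\eta:=\delta/4$ -- the quantile at which prices are posted;
\item $T:=$ the least power of two that is at least $16\,\delta^{-2}\ln L$ -- the number of rounds.
\end{itemize}
Thus $T=O(\delta^{-2}\log\log m)$.

\subsection{Quantile Search for One Item}

Each item keeps weights $w_0,\ldots,w_{L-1}$ on the levels, all initially $1$. Let $W$ denote their current sum. In each round the item does the following.
\begin{itemize}[itemsep=0pt]
\item It \emph{posts} the least level $g$ with $w_0+\cdots+w_g\ge\eta W$.
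\item If it is not sold, it multiplies $w_0,\ldots,w_{g-1}$ by $1+\eta$.
\item If it is sold and $g<L-1$, it sets $w_0,\ldots,w_g$ to zero. A sale at level $L-1$ changes nothing.
\end{itemize}

\begin{lemma}\label{lem:search}
Consider any $T$ rounds in which the item is never sold at level $L-1$. Let $x$ be one more than the highest level at which it is sold, or $x=0$ if it is never sold. Then there are at most $\delta T$ rounds in which the item is sold or posts a level greater than $x$.
\end{lemma}
\begin{proof}
Let $a$ be the number of sales and $b$ the number of rounds with $g>x$. A sale multiplies $W$ by at most $1-\eta$. A round without a sale multiplies $W$ by at most $1+\eta^2$, because $w_0+\cdots+w_{g-1}<\eta W$. The weight $w_x$ is never set to zero. A round with $g>x$ has no sale, so it multiplies $w_x$ by $1+\eta$. At the end,
\[
(1+\eta)^b\ \le\ w_x\ \le\ W\ \le\ L\,(1-\eta)^a(1+\eta^2)^T .
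\]
Since $\ln(1+\eta)\ge\eta/2$, taking logarithms gives $(a+b)\eta/2\le\ln L+\eta^2T$. Hence $a+b\le 8\delta^{-1}\ln L+\delta T/2\le\delta T$.
\end{proof}

\subsection{Formal Description of the Mechanism}

\begin{tbox}
\underline{$\mech(N,M,\delta)$}
\begin{enumerate}
\item With probability $1/2$, sell $M$ as one lot in a second-price auction and stop.
\item Independently place each bidder in $N_0$ with probability $1/2$, and in each of $N_1,\ldots,N_T$ with probability $1/(2T)$. Order each group by index. Choose $t^\star\in[T]$ uniformly.
\item Let $\psi:=\max_{i\in N_0}v_i(M)$, or $\psi:=0$ if $N_0$ is empty. Level $\ell$ stands for the price $2^\ell\psi/m$.
\item For $t=1,\ldots,t^\star$:
\begin{enumerate}
\item let $\bp^{(t)}$ be the prices of the levels posted by the items;
\item run $\fpa(N_t,\bp^{(t)})$ and call its allocation $A^{(t)}$;
\item update the weights of each item according to whether it is sold in $A^{(t)}$.
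\end{enumerate}
\item Output $A^{(t^\star)}$ with its payments. All other bidders receive nothing and pay nothing.
\end{enumerate}
\end{tbox}

\begin{theorem}\label{thm:mech}
$\mech$ is universally truthful and asks each bidder at most one value or demand query. Its ratio is at most
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $32\,T^{1+\log c}$ under Assumption~\ref{as:res}, provided $\delta\le1/(2k^2)$;
\item $32\,T$ for MPH-$k$ bidders, provided $\delta\le1/(2k)$.
\end{enumerate}
In particular, $\delta=1/8$ gives ratio $O((\log\log m)^2)$ for subadditive bidders, and $\delta=1/(2k)$ gives ratio $O(k^2\log\log m)$ for MPH-$k$ bidders.
\end{theorem}

The query bound is clear from the description. For truthfulness, fix the coins. The second-price auction is truthful. In the other branch, a bidder outside $N_{t^\star}$ has utility zero whatever she reports. A bidder in $N_{t^\star}$ chooses her best bundle, and neither the prices nor the items available to her depend on her report.

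\section{The Analysis of the Main Mechanism}\label{sec:analysis}

Call a sequence of sets $B_1,\ldots,B_T\subseteq M$ \emph{$\delta$-sparse} if every item belongs to at most $\delta T$ of them. Resilience enters the analysis only through the next lemma.

\begin{mdframed}[backgroundcolor=gray!10]
\begin{lemma}[\textbf{Amplification Lemma}]\label{lem:amp}
Let $v$ be $(k,c)$-resilient, let $T\ge2$ be a power of two, and let $\delta\le1/(2k^2)$. For every bundle $S$ and every $\delta$-sparse sequence $B_1,\ldots,B_T$,
\[
\frac1T\sum_{t=1}^T v(S\setminus B_t)\ \ge\ \frac{v(S)}{2\,T^{\log c}} .
\]
\end{lemma}
\end{mdframed}

\subsection{Proof of Lemma~\ref{lem:amp} -- Amplification Lemma}

Let $I$ consist of the $T/2$ indices with the smallest values of $v(S\setminus B_t)$, and let $\theta$ be the largest of these values. The average in the lemma is at least $\theta/2$. With $h:=\log T$, it suffices to prove $v(S)\le c^h\theta$.

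Define random sets $D_0,\ldots,D_h$ recursively. The set $D_0$ is $B_t$ for a uniform $t\in I$. The set $D_{\ell+1}$ consists of the items that lie in at least two of $k$ independent copies of $D_\ell$.

\begin{claim}\label{clm:value}
In every outcome, $v(S\setminus D_\ell)\le c^\ell\theta$.
\end{claim}
\begin{proof}
For $\ell=0$ this is the definition of $\theta$. Let $D_{\ell+1}$ be formed from copies $D^1,\ldots,D^k$ of $D_\ell$. The sets $P_s:=D^s\setminus D_{\ell+1}$ are pairwise disjoint, and $(S\setminus D_{\ell+1})\setminus P_s\subseteq S\setminus D^s$. Resilience for the bundle $S\setminus D_{\ell+1}$, monotonicity, and induction give
\[
v(S\setminus D_{\ell+1})\ \le\ c\cdot\max_{s} v(S\setminus D^s)\ \le\ c^{\ell+1}\theta. \qedhere
\]
\end{proof}

\begin{claim}\label{clm:empty}
With positive probability, $D_h=\emptyset$.
\end{claim}
\begin{proof}
Fix an item $j$ and let $y_\ell:=(k^2/2)\Pr[j\in D_\ell]$. Sparsity gives $\Pr[j\in D_0]\le2\delta$, so $y_0\le1/2$. A union bound over pairs of copies gives $y_{\ell+1}\le y_\ell^2$. Therefore $\Pr[j\in D_h]\le y_h\le2^{-2^h}=2^{-T}$.

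Two items with the same pattern $\{t\in I: j\in B_t\}$ are either both in $D_h$ or both outside it. There are at most $2^{T/2}$ patterns, so $\Pr[D_h\ne\emptyset]\le2^{-T/2}<1$.
\end{proof}

Applying Claim~\ref{clm:value} to an outcome with $D_h=\emptyset$ proves Lemma~\ref{lem:amp}. \qed

\subsection{Proof of Theorem~\ref{thm:mech} -- Approximation Ratio}

\begin{lemma}\label{lem:welfare}
Let $\Lambda\ge1$. Suppose that $\frac1T\sum_t v_i(S\setminus B_t)\ge v_i(S)/\Lambda$ for every bidder $i$, bundle $S$, and $\delta$-sparse sequence $B_1,\ldots,B_T$. Then the expected welfare of $\mech$ is at least $\OPT/(16\Lambda T)$.
\end{lemma}
\begin{proof}
Let $(O_1,\ldots,O_n)$ be an optimal allocation. Let $i^\star$ maximize $v_i(M)$, and put $\psi^\star:=v_{i^\star}(M)$. We may assume $\psi^\star>0$. Until the last paragraph of the proof, condition on the event that the mechanism passes Step~1 and $i^\star\in N_0$. This event has probability $1/4$. On it $\psi=\psi^\star$, and the other bidders are still placed independently.

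Imagine that all $T$ rounds are run. Let $U_i$ be the utility of bidder $i$ in her round, with $U_i=0$ for $i\in N_0$. Let $U:=\sum_iU_i$, and let $R$ be the total revenue of all rounds. Then $\sum_t\val(A^{(t)})=U+R$.

The price of level $L-1$ exceeds $\psi^\star$, so nothing is sold at that level. For each item $j$, let $x_j$ be the level defined in Lemma~\ref{lem:search}, and let $q_j:=2^{x_j}\psi^\star/m$. Either $q_j=\psi^\star/m$, or $q_j$ is twice a price at which $j$ was sold. Thus in every run,
\begin{equation}\label{eq:rev}
\bq(M)\ \le\ \psi^\star+2R .
\end{equation}
Let $B_t$ be the set of items $j$ that are sold in round $t$ or have $p^{(t)}_j>q_j$. By Lemma~\ref{lem:search}, the sequence $B_1,\ldots,B_T$ is $\delta$-sparse.

Fix a bidder $i\ne i^\star$ and the groups of all other bidders. Call the run in which $i\in N_0$ the \emph{reference run}, and write $\bq^0$ and $B^0_t$ for its prices $\bq$ and sets $B_t$. Suppose $i$ is placed in $N_t$ instead. The value of $\psi$ is unchanged, so the run agrees with the reference run until her turn. At that moment every item $j\notin B^0_t$ is available at a price of at most $q^0_j$. Her utility is therefore at least $v_i(O_i\setminus B^0_t)-\bq^0(O_i)$. Averaging over her group only,
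\[
\E[U_i]\ \ge\ \frac1{2T}\sum_{t=1}^T\Big(v_i(O_i\setminus B^0_t)-\bq^0(O_i)\Big)
\ \ge\ \frac{v_i(O_i)}{2\Lambda}-\frac{\bq^0(O_i)}2
\ \ge\ \frac{v_i(O_i)}{2\Lambda}-\E[\bq(O_i)] .
\]
The last step holds because the actual run is the reference run with probability $1/2$.

Now average over the other bidders' groups and sum over $i\neq i^\star$. The bundles $O_i$ are disjoint, so Eq.~\eqref{eq:rev} gives
\[
\E[U]\ \ge\ \frac{\OPT-\psi^\star}{2\Lambda}-\psi^\star-2\,\E[R].
\]
As $U\ge0$ and $\Lambda\ge1$, this implies $\E[U+R]+\psi^\star\ge\OPT/(4\Lambda)$.

The second-price auction is run with probability $1/2$ and has welfare $\psi^\star$. The round $t^\star$ is uniform and independent of the groups. The unconditional expected welfare is thus at least
\[
\frac{\psi^\star}2+\frac{\E[U+R]}{4T}\ \ge\ \frac{\OPT}{16\Lambda T}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mech}]
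Part (i) follows from Lemmas~\ref{lem:amp} and~\ref{lem:welfare} with $\Lambda=2T^{\log c}$. For part (ii), fix $v_i$ and $S$, and take the hypergraph valuation that attains $v_i(S)$. Each of its hyperedges meets at most $k\delta T\le T/2$ sets of a $\delta$-sparse sequence. So Lemma~\ref{lem:welfare} applies with $\Lambda=2$.
\end{proof}

\section{Removing the Resilience Assumption}\label{sec:remove}

We now show that resilience determines what efficient protocols can achieve on a closed class.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $\VV$ be a closed class.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $\VV$ is resilient, then it has an efficient protocol with constant ratio.
\item If $\VV$ is not resilient, then every efficient protocol for $\VV$ has ratio $\Omega(\sqrt m)$. The implied constant depends on the degree of the protocol's cost.
\item If $\VV$ has an efficient protocol with constant ratio $\alpha$, then for every $c>\alpha$ there is a $k$ such that all members of $\VV$ are $(k,c)$-resilient.
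\end{enumerate}
\end{theorem}

Part (i) is not needed for the Main Result and is proved in Appendix~\ref{app:round}.

\subsection{Hard Instances from a Failure of Resilience}

\begin{lemma}\label{lem:fragile}
Let $\VV$ be closed under bundling, and suppose some $v\in\VV$ is not $(k,c)$-resilient. Then $\VV$ contains a valuation $f$ on $[k]$ with $F:=f([k])>0$ and $f(Y)<F/c$ for all $Y\subsetneq[k]$.
\end{lemma}
\begin{proof}
Take $S$ and disjoint $P_1,\ldots,P_k$ with $v(S\setminus P_s)<v(S)/c$ for all $s$. Intersect each $P_s$ with $S$, and add the remaining items of $S$ to $P_1$. The inequalities still hold, and the sets now partition $S$. Let $f(Y):=v(\bigcup_{s\in Y}P_s)$.
\end{proof}

The next lemma adapts Nisan's reduction~\cite{Nisan02}. We use the standard covering arrays built from affine planes in place of his random partitions, which gives the bound $\Omega(\sqrt m)$ without a logarithmic loss.

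\begin{lemma}\label{lem:cc}
Let $\VV$ be closed, $n$ a prime, $d\ge1$ an integer, and $c>1$. Suppose some member of $\VV$ is not $(dn,c)$-resilient. Let $\Pi$ be a protocol of cost $C$ and ratio $\alpha$ for $n$ bidders from $\VV$ and $m\ge dn^2$ items. If $1/\alpha\ge1/c+2/n$, then $C+1=\Omega(n^{d-4}/d)$.
\end{lemma}
\begin{proof}
Let $k:=dn$ and take $f$ and $F$ from Lemma~\ref{lem:fragile}. Index the items of $f$ by $[d]\times\F_n$ and the bidders by $\F_n$. The auction has items $[d]\times\F_n\times\F_n$, together with $m-dn^2$ worthless items. For $z\in\F_n^d$ and $i\in\F_n$, define
\[
Q_{z,i}:=\{(e,x,z_ex+i): e\in[d],\ x\in\F_n\}.
\]
For fixed $z$, these $n$ sets are pairwise disjoint. If $z\ne z'$, then $Q_{z,i}$ meets $Q_{z',i'}$ for all $i,i'$, because $z_ex+i=z'_ex+i'$ has a solution whenever $z_e\ne z'_e$. Let $f_{z,i}$ be the copy of $f$ on $Q_{z,i}$, that is,
\[
f_{z,i}(S):=f\big(\{(e,x):(e,x,z_ex+i)\in S\}\big).
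\]
It is a bundling of $f$.

Given sets $X_i\subseteq\F_n^d$ as in Fact~\ref{fact:disj}, bidder $i$ uses $v_i:=\max_{z\in X_i}f_{z,i}$, or the zero valuation if $X_i=\emptyset$. These valuations lie in $\VV$. The bidders run $\Pi$, and each then announces whether she is \emph{satisfied}, meaning that her bundle has value $F$. A satisfied bidder $i$ holds all of $Q_{z,i}$ for some $z\in X_i$. Every other bidder has value below $F/c$.

If the $X_i$ are pairwise disjoint, at most one bidder is satisfied. If they have a common element, then $\OPT=nF$. In that case let $\rho$ be the probability that at least two bidders are satisfied. The guarantee of $\Pi$ gives
\[
nF/\alpha\ \le\ \rho\, nF+F+nF/c,
\]
so $\rho\ge1/n$. Hence $2n$ independent runs distinguish the two cases with error at most $e^{-2}<1/5$.

Each value $v_i(S)$ is one of the at most $2^k$ values of the publicly known function $f$. So a word takes at most $k$ bits, and a run at most $k(C+1)$ bits. Fact~\ref{fact:disj} now gives $2n\cdot dn\cdot(C+1)=\Omega(n^{d-2})$.
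\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}, parts (ii) and (iii)]
For (ii), let the protocol have cost $O((m+n)^D)$ for an integer $D$, and set $d:=2D+5$. For large $m$, choose a prime $n$ between $\frac12\sqrt{m/d}$ and $\sqrt{m/d}$. Since $\VV$ is not resilient, some member is not $(dn,n)$-resilient. If the ratio were at most $n/3$, Lemma~\ref{lem:cc} with $c=n$ would force cost $\Omega(n^{2D+1})$. The cost is $O(n^{2D})$, so for all large $m$ the ratio exceeds $n/3=\Omega(\sqrt m)$.

For (iii), fix a prime $n$ with $2/n\le1/\alpha-1/c$. On $m=dn^2$ items the cost is polynomial in $d$, while the bound of Lemma~\ref{lem:cc} is exponential in $d$. So for large enough $d$, every member of $\VV$ is $(dn,c)$-resilient.
\end{proof}

\subsection{The Final Theorem}

Let $\delta_m:=1/\lceil\log\log\log m\rceil$ for $m>16$, and $\delta_m:=1/2$ otherwise. With $\delta=\delta_m$ the mechanism does not depend on the class, and $T=(\log\log m)^{1+o(1)}$. The following is the formal version of the Main Result.

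\begin{theorem}\label{thm:final}
Let $\VV$ be a closed class with an efficient protocol of ratio $\alpha(m)$. Then some universally truthful mechanism with polynomially many value and demand queries has ratio $O(\alpha(m)\cdot(\log\log m)^{b})$ on $\VV$, for a constant $b$ that depends only on $\VV$. If $\alpha$ is a constant, then $\mech$ with $\delta=\delta_m$ has ratio at most $(\log\log m)^{1+\log\alpha+o(1)}$ on $\VV$.
\end{theorem}
\begin{proof}
Suppose all members of $\VV$ are $(k,c)$-resilient. For large $m$ we have $\delta_m\le1/(2k^2)$, so Theorem~\ref{thm:mech} gives ratio $(\log\log m)^{1+\log c+o(1)}$. If $\alpha$ is a constant, Theorem~\ref{thm:dichotomy}(iii) shows that this holds for every $c>\alpha$, which is the second statement.

If $\VV$ is not resilient, then $\alpha(m)=\Omega(\sqrt m)$ by Theorem~\ref{thm:dichotomy}(ii), and the mechanism of Fact~\ref{fact:dns} has ratio $O(\alpha(m))$.
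\end{proof}

\subsection{Classes Not Closed under Maxima}

Closure under maxima is needed in Theorem~\ref{thm:dichotomy}. Single-minded valuations are closed under bundling and are not resilient, yet they can be communicated in full. Without maxima we can still compare with the \emph{configuration LP}:
\[
\max\ \sum_{i,S}x_{i,S}\,v_i(S)\quad\text{s.t.}\quad \sum_Sx_{i,S}\le1\ \ \forall i\in N,\qquad\sum_{i}\sum_{S\ni j}x_{i,S}\le1\ \ \forall j\in M,\qquad x\ge0 .
\]
Its \emph{integrality gap} on a class is the supremum of its value divided by $\OPT$, over instances with $m$ items.

\begin{theorem}\label{thm:lp}
Let $\VV$ be closed under bundling, with integrality gap at most $\alpha(m)$. Then some universally truthful mechanism with polynomially many value and demand queries has ratio $O(\alpha(m)\cdot(\log\log m)^{b})$ on $\VV$, for a constant $b$ that depends only on $\VV$. If $\alpha$ is a constant, then $\mech$ with $\delta=\delta_m$ has ratio at most $(\log\log m)^{2+\log\alpha+o(1)}$ on $\VV$.
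\end{theorem}
\begin{proof}
Suppose some member of $\VV$ is not $(k,c)$-resilient, and take $f$ from Lemma~\ref{lem:fragile}. Let the bidders be the vertices of the complete graph on $k+1$ vertices, and let the items be its edges. Give each bidder a copy of $f$ on her $k$ incident edges. Putting weight $1/2$ on each star gives LP value $(k+1)F/2$. An allocation contains at most one whole star, so $\OPT\le F+kF/c$. Hence
\[
\alpha(m)\ \ge\ \frac{k+1}{2(1+k/c)}\qquad\text{for all } m\ge\binom{k+1}2 .
\]
If $\VV$ is not resilient, taking $c=k=\Theta(\sqrt m)$ shows $\alpha(m)=\Omega(\sqrt m)$. If $\alpha$ is a constant and $c>2\alpha$, the inequality fails for large $k$, so all members of $\VV$ are $(k,c)$-resilient for such $k$. The rest is as in the proof of Theorem~\ref{thm:final}.
\end{proof}

\section{The Limit of Fixed-Price Mechanisms with Few Queries}\label{sec:lower}

We next show that the exponent $1+\log\alpha$ cannot be improved by mechanisms of the same form as ours.

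\begin{definition}
A \textbf{$q$-query fixed-price mechanism} tosses its coins and then does one of two things. Either it gives all items to one bidder, chosen in any way. Or it adaptively asks value and demand queries, at most $q$ per bidder, and then outputs the result of one $\fpa$ on an ordered set of bidders it has not queried.
\end{definition}

Our mechanism and that of~\cite{AKS21} have this form with $q=1$. The price-learning mechanism of~\cite{AS19}, given its price range, has this form with $q=O(1)$ once its coins are tossed in advance.

Fix $\alpha\ge2$, let $a:=\log\alpha\ge1$, and define
\[
\VV_\alpha:=\{u^a: u\text{ is a subadditive valuation}\}.
\]
This class is closed, and its members are $(2,\alpha)$-resilient. It contains all additive valuations, and $\VV_2$ is the class of subadditive valuations. Appendix~\ref{app:round} gives an efficient protocol with ratio $\alpha+o(1)$ for $\VV_\alpha$.

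\begin{theorem}\label{thm:lower}
For all constants $\alpha\ge2$ and $q\ge1$, the best ratio of a $q$-query fixed-price mechanism on $\VV_\alpha$ is $\Theta((\log\log m)^{1+\log\alpha})$.
\end{theorem}

The upper bound is Theorem~\ref{thm:mech} with $\delta=1/8$. For the lower bound we construct a random instance. Implied constants in this section depend on $\alpha$ and $q$.

\subsection{The Hard Distribution}

For a large integer $r$, set
\[
H:=\lceil r^{1+a}\rceil,\qquad\eps:=H^{-(r+1)},\qquad\gamma:=\eps^{-2},\qquad K:=6r^2\,2^{2rq},\qquad s:=\gamma^{2K}.
\]
The instance consists of $H$ independent \emph{markets} with disjoint sets of items and bidders. The names of all bidders are permuted uniformly at random.

A market has one \emph{block} $M_J$ of $s$ items for each $r$-element set $J\subseteq[H]$. Each item $j$ independently draws a hidden level $x_j\in[K]$, where level $x$ has probability $\mu(x)$ proportional to $\gamma^{-x}$. Its \emph{weight} is $w_j:=1/(sK\mu(x_j))$. Weights of consecutive levels differ by the factor $\gamma$, every weight is at most $\gamma^{-K}$, and $\E[w(M_J)]=1$. The market has three kinds of bidders.
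\begin{itemize}
\item There are $r$ \emph{wide blockers}, each interested in all blocks of the market.
\item There are $H$ \emph{narrow blockers}. Blocker $h\in[H]$ is interested in the blocks $M_J$ with $h\in J$.
\item There is one \emph{main bidder}, with valuation $u^a$, where
\[
u(S):=\min_{I\subseteq[H]}\Big(\frac{|I|}r+\max_{J\supseteq I}\,w(S\cap M_J)\Big)
\]
and an empty maximum is zero.
\end{itemize}
Blockers are additive. A blocker has value $\eps w_j$ for each item $j$ in a block she is interested in, and value zero for other items. She demands exactly the items priced strictly below their value. Each item is of interest to $2r$ blockers.

The function $u$ is monotone and vanishes on $\emptyset$. It is subadditive: if $I$ and $I'$ attain the minimum for $S$ and $S'$, use $I\cup I'$ for $S\cup S'$. Thus all valuations lie in $\VV_\alpha$. Taking $|I|=r+1$ shows $u\le2$, so the main bidder's value is at most $\alpha$.

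The instance has at most $H^{r+1}s\le\gamma^{3K}$ items, and $\log\log\gamma^{3K}=O(r)$. For any large $m$, we can therefore choose $r=\Theta(\log\log m)$ and pad with worthless items.

By Chebyshev's inequality, $\Pr[w(M_J)<1/2]\le4\gamma^{-K}$. So with probability at least $1/2$, all blocks of a given market have weight at least $1/2$, in which case $u(M)\ge1/2$. Hence
\begin{equation}\label{eq:opt}
\E[\OPT]\ \ge\ H/(2\alpha).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower} -- Lower Bound}

Fix the mechanism's coins. We show that its expected welfare is $O(1)$. With Eq.~\eqref{eq:opt}, this gives ratio $\Omega(H)=\Omega((\log\log m)^{1+a})$.

The blockers together contribute at most $\eps\, w(M)$, whose expectation is at most $1$. Giving everything to one bidder therefore yields at most $\alpha+1$ in expectation. So assume the mechanism ends with a fixed-price auction, at prices $\bp$. Fix one market. It suffices to show that its main bidder has expected value $O(1/H)$.

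Let $G$ be the set of items of the market with $\eps w_j\le p_j<w_j/\eps$. If the main bidder has been queried, put $G:=\emptyset$ instead. The first claim says that few items are priced this accurately.

\begin{claim}\label{clm:G}
With probability at least $1-1/H$, we have $w(G\cap M_J)\le1/(2r^2)$ for all $J$.
\end{claim}
\begin{proof}
Fix the bidders' names and the levels in the other markets. Also fix a guess for the sequence of answers to value queries asked of this market's blockers. Run the mechanism with the guessed answers. Stop with $G=\emptyset$ if it queries the main bidder, or if the guess makes it undefined or leads it to violate its form. This run accesses the levels only through tests of the form ``is $\eps w_j$ larger than a given price?'', and it tests each item at most $2rq$ times.

Reveal the tests one at a time. Let $Y_j$ be the set of levels of item $j$ consistent with the tests so far. Let $d_j$ be $2rq$ minus the number of tests of $j$ so far. Given the history, the levels are independent, and $x_j$ has distribution $\mu$ conditioned on $Y_j$. Put $\lambda:=\gamma^K$ and $\kappa:=2\lambda/(sK)$. For a fixed $J$, consider the potential
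\[
\Phi:=\prod_{j\in M_J}\Big(1+\frac{2^{d_j}\kappa}{\mu(Y_j)}\Big),
\]
in the spirit of product theorems for decision trees~\cite{Shaltiel03}. A test of $j$ splits $Y_j$ into at most two parts, so it at most doubles $1/\mu(Y_j)$ in expectation. It also halves $2^{d_j}$. Thus $\Phi$ is a supermartingale. Its initial value is at most $\exp(2^{2rq}\kappa s)=\exp(\lambda/(3r^2))$.

At the end, $p_j$ is determined by the history. Since $\gamma=\eps^{-2}$, at most one level puts $j$ in $G$. So the conditional expectation of $w_j\mathbf 1[j\in G]$ is at most $1/(sK\mu(Y_j))$. Using $\lambda w_j\le1$ and $e^y\le1+2y$ on $[0,1]$,
\[
\E\big[e^{\lambda w(G\cap M_J)}\ \big|\ \text{history}\big]\ \le\ \prod_{j\in M_J}\Big(1+\frac\kappa{\mu(Y_j)}\Big)\ \le\ \Phi .
\]
By Markov's inequality, $\Pr[w(G\cap M_J)>1/(2r^2)]\le\exp(-\lambda/(6r^2))$.

A blocker's value for a bundle is $\eps$ times the weight of level $1$ times an integer between $0$ and $\gamma^{4K}$. So there are at most $\gamma^{5Kq(H+r)}$ guesses, and the true run agrees with one of them. A union bound over guesses and blocks bounds the failure probability by
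\[
H^r\,\gamma^{5Kq(H+r)}\exp\big(-\gamma^K/(6r^2)\big),
\]
which is below $1/H$ for large $r$.
\end{proof}

\begin{claim}\label{clm:order}
Fix a set of $b$ blockers of the market. The probability that the main bidder takes part in the final auction and none of these blockers precedes her there is at most $1/(b+1)$.
\end{claim}
\begin{proof}
Fix all levels. List the queried names in order of first query, then the names in the final auction in their order, and then all other names. We may decide which bidder carries a name only when that name is listed. So the resulting order of the bidders is uniform. Given the query phase, the order of the unqueried bidders is uniform too.

Consider the $b+1$ bidders in the claim. The event implies that the main bidder is unqueried and is the first of the unqueried ones among them. By symmetry, this is as likely as her being unqueried and the last of them. In that case she is the last of all $b+1$, which has probability $1/(b+1)$.
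\end{proof}

Suppose the event of Claim~\ref{clm:G} holds and the main bidder buys $S$. She pays at most $\alpha$, so her items with $p_j\ge w_j/\eps$ have total weight at most $\eps\alpha\le1/(2r^2)$. If a blocker interested in $M_J$ precedes her in the auction, then no item of $M_J$ with $p_j<\eps w_j$ is left for her. In that case $w(S\cap M_J)\le1/r^2$. Consequently:
\begin{itemize}[itemsep=0pt]
\item if a wide blocker precedes her, then taking $I=\emptyset$ gives $u(S)\le1/r^2$;
\item if narrow blocker $h$ precedes her, then taking $I=\{h\}$ gives $u(S)\le2/r$.
\end{itemize}
Apply Claim~\ref{clm:order} once to the narrow blockers and once to the wide blockers. Her expected value is at most
\[
\frac\alpha H+\frac\alpha{H+1}+\frac{(2/r)^a}{r+1}+r^{-2a}\ =\ O(1/H),
\]
where we used $a\ge1$. The four terms account for the failure of Claim~\ref{clm:G}, no narrow blocker preceding her, a narrow but no wide blocker preceding her, and a wide blocker preceding her. This proves Theorem~\ref{thm:lower}. \qed

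\section{Concluding Remarks and Open Problems}

On every closed class of valuations, universal truthfulness costs at most a $\poly(\log\log m)$ factor when communication is polynomial. The classes with constant-factor protocols are exactly the resilient ones, and price learning works on all of them.

The main question left open is whether the exponent can be made independent of the class. Theorem~\ref{thm:lower} shows that this requires a different form of mechanism, for example one with personalized prices, bundle prices, or many queries per bidder. A second question is whether the first statement of Theorem~\ref{thm:final} holds for classes closed only under bundling. Such a result would have to combine price learning with mechanisms like VCG, which exploit valuations that can be communicated in full.

\appendix

\section{Missing Details: A Protocol for Resilient Bidders}\label{app:round}

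We round the configuration LP. For $k=2$, the rounding below is the recursive-height scheme of MacRury et al.~\cite{MNPSSS}, which builds on~\cite{Feige09,CC23}. We extend it by giving each bidder $k-1$ recursive samples.

\begin{lemma}\label{lem:round}
Let $x$ be feasible for the configuration LP, let $k\ge2$, and let $0<\rho<1/(k-1)$. Suppose that $\frac1k\sum_{s=1}^kv_i(S\setminus P_s)\ge\sigma\, v_i(S)$ for all $i$, all $S$, and all disjoint $P_1,\ldots,P_k$. Then there is a random allocation, whose distribution depends only on $x$, $k$, and $\rho$, with expected welfare at least $\rho\sigma\sum_{i,S}x_{i,S}v_i(S)$.
\end{lemma}
\begin{proof}
Consider an infinite rooted tree in which every node has $k-1$ children for each bidder. At every node $z$, each bidder $i$ independently draws a bundle $S^z_i$. It equals a nonempty $S$ with probability $\rho x_{i,S}$, and is empty otherwise. A child of $z$ belonging to $i$ is a \emph{$j$-child} if $j\in S^z_i$. Let $h_j(z)$ be the length of the longest path from $z$ that always moves to a $j$-child. The expected number of such paths of length $\ell$ is at most $(\rho(k-1))^\ell$, so $h_j(z)$ is finite almost surely.

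Let $S_i$ be the bundle of bidder $i$ at the root. Her \emph{score} for $j\in S_i$ is one plus the largest value of $h_j$ among the root's children that belong to her. Thus $h_j(\text{root})$ is the highest score for $j$, or zero if there is none. Give each item to the bidder with the strictly highest score, if there is one.

Fix $i$. Let $h^1,\ldots,h^{k-1}$ be the vectors $(h_j)_{j\in M}$ at her children of the root. Let $h^k$ be the vector at the root after $S_i$ and her $k-1$ subtrees are replaced by fresh independent copies. Then $h^1,\ldots,h^k$ are independent, identically distributed, and independent of $S_i$. Moreover, $h^k_j$ is at least every other bidder's score for $j$.

The sets $P_s:=\{j: h^s_j>h^{s'}_j\text{ for all }s'\ne s\}$ are disjoint and identically distributed. If $j\in S_i\setminus P_k$, then bidder $i$'s score exceeds $h^k_j$, so she receives $j$. Her expected value is therefore at least
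\[
\E[v_i(S_i\setminus P_k)]\ =\ \frac1k\sum_{s=1}^k\E[v_i(S_i\setminus P_s)]\ \ge\ \sigma\,\E[v_i(S_i)]\ =\ \rho\sigma\sum_Sx_{i,S}v_i(S). \qedhere
\]
\end{proof}

To obtain an efficient protocol, the bidders first announce $v_i(M)$. Let $\psi$ be the maximum, which we may assume is positive. Each bidder rounds her valuation down to multiples of $\psi/(nm)$. This lowers the optimum by at most $\psi/m\le\OPT/m$. The configuration LP for the rounded valuations can be solved with polynomially many bits, by the ellipsoid method with demand queries as the separation oracle for the dual~\cite{NS06}. Its solution has value at least $(1-1/m)\OPT$ under the true valuations. The rounding of Lemma~\ref{lem:round} needs no further communication. (For $m=1$, the item goes to the highest bidder.)

For $(k,c)$-resilient bidders, take $\rho=1/k$ and $\sigma=1/(kc)$. The ratio is at most $2k^2c$, which proves Theorem~\ref{thm:dichotomy}(i).

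For $\VV_\alpha$, take $k=2$ and $\rho=1-1/m$. By convexity and subadditivity,
\[
\tfrac12\big(u(S\setminus P_1)^a+u(S\setminus P_2)^a\big)\ \ge\ \big(u(S)/2\big)^a\ =\ u(S)^a/\alpha .
\]
So we may take $\sigma=1/\alpha$, and the ratio is $\alpha+o(1)$.

\end{document}
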